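# Sharp Adversarial Lower Bounds and Optimal Robust Classifiers without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest adversarial risk achievable by any multiclass classifier, for a general convex loss and Euclidean perturbations, at the level of the population. We assume that the features have a Lipschitz score function, or satisfy a weaker one-sided condition, and we assume nothing about the labels. We prove that the optimal risk can be estimated to any fixed accuracy, and a classifier attaining it to that accuracy can be evaluated, with a number of calls to a denoiser that does not depend on the dimension. The proof has two parts. First, Gaussian smoothing at a dimension-free noise level is almost lossless, because an adversary can reproduce its effect at negligible cost. Second, the smoothed game can be solved without ever computing an attack. For Gaussian features, adversarial budget $\varepsilon$, and access to independent samples only, the sample and time complexity is $d^{\Theta(1/\varepsilon^2)}$. The results cover the 0-1, cross-entropy, $\alpha$-logarithmic and quadratic losses.

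## 1 Introduction

Let $\mu$ be a probability distribution on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$ and $K\ge2$. Write $\mu_i=\mu(\cdot\times\{i\})$, and let $\rho=\sum_i\mu_i$ be the law of the features. This paper is about the problem

$$
R^*:=\inf_f R(f),\qquad R(f):=\sup\ \mathbb E\big[\ell(f(\tilde X),Y)-c(X,\tilde X)\big].\tag{1}
$$

The infimum is over all Borel maps $f$ from $\mathbb R^d$ to the probability simplex $\Delta_{\mathcal Y}$. The supremum is over all *attacks*, that is, random triples $(X,Y,\tilde X)$ with $(X,Y)\sim\mu$. The main example of a cost is $c_\varepsilon$, which is $0$ if $|x-\tilde x|\le\varepsilon$ and $\infty$ otherwise. It turns (1) into adversarial training with budget $\varepsilon$. Since all classifiers compete, $R^*$ is a lower bound on the adversarial risk of every model.

C. A. García Trillos and N. García Trillos [16] found a dual of (1) for general convex losses. For the cross-entropy and $\alpha$-logarithmic losses, they identify $R^*$ with the value of a barycenter problem with a Kullback–Leibler or Tsallis penalty and, when $c=c_\varepsilon$, with that of an $\alpha$-fair packing problem. Their dual is a finite convex program when $\mu$ is an empirical measure.

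In high dimension, however, the empirical value says little about the population. Among $n$ standard Gaussian points, the probability that some two are within distance $2\varepsilon$ is at most $n^2\varepsilon^d/\Gamma(d/2+1)$. For fixed $\varepsilon$, the empirical lower bound is therefore zero with high probability until $n=d^{\Omega(d)}$, even if the labels are pure noise. There are also distributions for which accurate classification is easy and robust classification is computationally hard [4, 12].

We ask whether $R^*$ itself, and a classifier attaining it, can be computed efficiently in high dimension. We show that they can under a regularity assumption on the features alone. The cost, counted in calls to a generative model of the data, does not grow with $d$.

### 1.1 Main results

Fix $L\ge1$ and $\varepsilon>0$. Unbounded losses and the quadratic cost are treated in section 1.2.

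**Assumption 1.** Each $\ell(\cdot,i):\Delta_{\mathcal Y}\to[0,1]$ is convex and has a Borel choice of subgradients $\ell'(\cdot,i)$ of Euclidean norm at most $L$.

**Assumption 2.** We have $c(x,\tilde x)=h(|x-\tilde x|)$, where $h(0)=0$, $h$ is nondecreasing and $(L/\varepsilon)$-Lipschitz on $[0,\varepsilon]$, and $h=\infty$ on $(\varepsilon,\infty)$.

For $\kappa\ge0$, call a probability measure $\rho_0$ *$\kappa$-semi-log-concave* if $e^{-\kappa|x|^2/2}\rho_0(dx)$ is log-concave.

**Assumption 3.** There is a $\kappa$-semi-log-concave $\rho_0$ with $\mathrm{KL}(\rho|\rho_0)\le M$.

Every log-concave $\rho$ qualifies with $\kappa=M=0$. Every density whose score $\nabla\log\rho$ is $\kappa$-Lipschitz qualifies with $M=0$, however many modes it has. One may also condition such a distribution on any event of probability $e^{-M}$, for instance to create margins between classes. The labels are arbitrary, and $\rho_0$ need not be known.

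Throughout, $U$ is a standard Gaussian vector and $\gamma_\sigma$ is the law of $\sigma U$. We access $\mu$ through the operation performed by a diffusion model followed by an ordinary classifier.

**Definition 4.** Let $(X,Y)\sim\mu$ and $Z=X+\sigma U$, with $U$ independent of $(X,Y)$. A *$\zeta$-accurate denoiser at level $\sigma$* is a Borel map $\mathcal D(z,\omega)\in\mathbb R^d\times\mathcal Y$, where $\omega$ is an independent random seed, such that the laws of $(\mathcal D(Z,\omega),Z)$ and $(X,Y,Z)$ are within total variation distance $\zeta$.

Accuracy is required only on average over noisy clean data. The denoiser may behave arbitrarily on adversarial inputs.

**Theorem 5.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. There are $r,C<\infty$ and $\zeta>0$, depending only on $(\delta,K,L,M,\kappa\varepsilon^2)$, with the following property. Given a $\zeta$-accurate denoiser at level $\sigma=\varepsilon/r$ and $O(\delta^{-2})$ samples from $\mu$, a randomized algorithm returns a number $\hat R$ and a map $g:\mathbb R^d\to\Delta_{\mathcal Y}$ such that*

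$$
\mathbb E|\hat R-R^*|\le\delta,\qquad \mathbb E\,R(g*\gamma_\sigma)\le R^*+\delta.\tag{2}
$$

*Computing $\hat R$, or evaluating $g$ at a point, takes at most $C$ calls to the denoiser and $Cd$ further operations.*

In (2) the adversary is computationally unbounded and knows $g$. The budget is the same on both sides of the inequality.

Theorem 5 follows from two results about the *smoothed risk*

$$
S_\sigma(g):=\sum_{i\in\mathcal Y}\int u_i^g\,d\mu_i,\qquad
u_i^g(x):=\max_{|v|\le\varepsilon}\Big\{\mathbb E\,\ell\big(g(x+v+\sigma U),i\big)-h(|v|)\Big\}.\tag{3}
$$

This is the adversarial risk of the rule that adds fresh noise to its input and evaluates $g$ once. Put $S^*_\sigma=\inf_gS_\sigma(g)$. Jensen's inequality gives

$$
R(g*\gamma_\sigma)\le S_\sigma(g),\qquad\text{and hence}\qquad R^*\le S_\sigma^*.\tag{4}
$$

The first result is an approximate converse.

**Theorem 6.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Put $H=M+\log K$ and $\theta=\delta^3/(648H)$. Then $S^*_\sigma\le R^*+\delta$ whenever*

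$$
0<\sigma\le\frac{\delta\,\theta^{1/(2\theta)}}{6(L+\kappa\varepsilon^2)}\,\varepsilon .
$$

The second needs no assumption on the data.

**Theorem 7.** *Let Assumptions 1 and 2 hold, and let $r=\varepsilon/\sigma\ge1$ and $\delta\in(0,1)$. There are $C<\infty$ and $\zeta>0$, depending only on $(\delta,K,L,r)$, such that the following holds for every $\mu$. Given a $\zeta$-accurate denoiser at level $\sigma$ and $\lceil4/\delta^2\rceil$ samples, a randomized algorithm with the costs stated in Theorem 5 returns $\hat R$ and $g$ with*

$$
\mathbb E|\hat R-S^*_\sigma|\le\delta,\qquad \mathbb E\,S_\sigma(g)\le S^*_\sigma+\delta .
$$

Applying both theorems with $\delta/2$ and using (4) proves Theorem 5.

**Remark 8.** The noise in Theorem 6 has length about $\sigma\sqrt d$, far more than the budget, and the theorem is false without an assumption on $\rho$. Take the 0-1 loss, $c=c_\varepsilon$, and two equally likely classes, one at the origin and one uniform on the sphere of radius $3\varepsilon$. Then $R^*=0$. The $\chi^2$-divergence between the two smoothed classes is $\mathbb E e^{\langle X,X'\rangle/\sigma^2}-1$, with $X,X'$ independent on the sphere. It tends to $0$ as $d\to\infty$, so $S^*_\sigma\to1/2$ for each fixed $\sigma$.

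**Remark 9.** The constants are enormous: the proof gives a $C$ in Theorem 5 that is triply exponential in a power of $1/\delta$. The theorem concerns the dependence on the dimension and does not provide a practical method.

### 1.2 Main results for some examples

#### 1.2.1 Cross-entropy, $\alpha$-logarithmic and quadratic losses

The losses studied in [16] are $\ell(v,i)=|v-e_i|^2$ and $\ell(v,i)=-\log_\alpha v_i$, where $\log_\alpha t=(t^{1-\alpha}-1)/(1-\alpha)$ for $\alpha\ge0$ and $\log_1=\log$. The cases $\alpha=0$ and $\alpha=1$ are the 0-1 loss and the cross-entropy.

**Corollary 10.** *Let $\ell$ be one of these losses, and let $c=c_\varepsilon$ or $c(x,\tilde x)=|x-\tilde x|^2/\varepsilon^2$. Under Assumption 3, the conclusion of Theorem 5 holds with constants depending only on $(\delta,K,\alpha,M,\kappa\varepsilon^2)$.*

In particular, the population values of the packing and barycenter problems of [16] can be estimated with a dimension-free number of denoiser calls.

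#### 1.2.2 Gaussian features

If $\rho$ is Gaussian, one label query at a chosen point implements an exact denoiser. By Theorem 5, a number of queries independent of both $d$ and $\varepsilon$ then suffices. If only samples are available, the problem is harder, but still polynomial for fixed $\varepsilon$.

**Theorem 11.** *Let $\rho=\gamma_1$ and $\varepsilon\le1$, and suppose that only independent samples from $\mu$ are available.*

1. *Under Assumptions 1 and 2, guarantee (2) can be achieved with $(d+1)^{C/\varepsilon^2}$ samples and operations, where $C=C(\delta,K,L)$. The same bound holds for each evaluation of $g$.*
2. *Let $K=2$, let $\ell$ be the 0-1 loss, and let $c=c_\varepsilon$. Suppose $d\ge4$ and $k:=\lfloor(2\cdot10^4\varepsilon)^{-2}\rfloor\ge1$. If an algorithm using $n$ samples achieves $\mathbb E|\hat R-R^*|\le0.01$ for every such $\mu$, or returns $\hat f$ with $\mathbb ER(\hat f)\le R^*+0.01$ for every such $\mu$, then $n+1\ge\frac15(d/2k)^{k/2}$.*

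For small fixed $\delta$ and $d\ge4k^2$, the complexity is thus $d^{\Theta(1/\varepsilon^2)}$.

### 1.3 Related literature

Learner-agnostic lower bounds were obtained by optimal transport in [1, 25] for two classes and in [9, 17, 18] for several. The cross-entropy was treated in [2] for two classes, and general losses in [16]. The associated general-purpose algorithms take a finitely supported distribution as input, so faster packing solvers [8, 13] do not remove the obstruction described above. Limit theorems for the empirical problem appear in [20]. Concentration of measure gives dimension-free lower bounds on vulnerability [14], but does not determine $R^*$.

The closest algorithmic predecessor we know is the work of Feige, Mansour and Schapire [15]. They compute near-optimal robust predictions by local algorithms when each input has a bounded number of corruptions. For a discretized Euclidean ball, that number is exponential in $d$.

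Randomized smoothing [7], its adversarial training [26], and its combination with diffusion models [5, 23] are established defenses. Their theory certifies the robustness of a given classifier. To our knowledge, it was not known that they can approach the optimum over all classifiers uniformly in the dimension.

Several of our tools are borrowed. The noising and denoising kernel of section 2.1 is one step of the proximal sampler, whose contractivity is studied in [6]. Steps 1 and 2 of Lemma 14 adapt the implicit use of gradients in the junta tests of De, Mossel and Neeman [11]; see [22] for a related dimension-free test of surface area. The outer loop of our algorithm is online gradient descent [27], and Theorem 11(1)'s first step is the low-degree algorithm, as in [21].

### 1.4 Outline

Section 2 proves Theorems 6 and 7, Corollary 10, and the first part of Theorem 11. Section 3 shows how to convert an accurate classifier into a nearly optimal robust one. The lower bound in Theorem 11 is proved in the Appendix.

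*Additional notation.* $W_2$ and $W_\infty$ are the Euclidean Wasserstein distances, and $\|\cdot\|_F$ is the Frobenius norm. Markov kernels act on measures from the right, and $N_s$ is convolution with $\gamma_{\sqrt s}$. Real arithmetic, elementary functions, scalar Gaussian or uniform draws, and evaluations of $\ell,\ell',h$ have unit cost. For Borel $F:\mathbb R^d\to[0,1]$, the formula $\nabla(F*\gamma_\sigma)(x)=\sigma^{-1}\mathbb E[F(x+\sigma U)U]$ gives

$$
|\nabla(F*\gamma_\sigma)|\le\frac1{\sqrt{2\pi}\,\sigma}.\tag{5}
$$

## 2 Proofs

### 2.1 Proof of Theorem 6

Adding noise and then denoising moves each point far, but it moves the *law* of each class very little. At a suitable noise level, the Wasserstein displacement is much smaller than the standard deviation of a single noise coordinate. The adversary can pay for this displacement by shortening its attack, and the noise hides the shortening.

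We use three known facts. Let $\nu$ be a $\beta$-strongly log-concave probability measure, meaning that $e^{\beta|x|^2/2}\nu(dx)$ is log-concave.

- **(F1)** $W_2^2(\nu',\nu)\le\frac2\beta\mathrm{KL}(\nu'|\nu)$ for every probability measure $\nu'$ (Talagrand's inequality; see [24]).
- **(F2)** If $\nu'(dx)\propto e^{\langle b,x\rangle}\nu(dx)$, then $W_\infty(\nu,\nu')\le|b|/\beta$ [19].
- **(F3)** The covariance of $\nu$ is at most $\beta^{-1}I$ [3].

For a measure supported on an affine subspace, these are applied within that subspace. For a probability measure $\nu$, define the posterior kernel

$$
D_s^\nu(z,dx)\propto e^{-|x-z|^2/2s}\,\nu(dx),
$$

and write $D_s=D_s^{\rho_0}$.

**Lemma 12.** *Let $\rho_0$ be $\kappa$-semi-log-concave and let $\kappa s\le1/2$.*

1. *$W_\infty(D_s(z,\cdot),D_s(z',\cdot))\le|z-z'|/(1-\kappa s)$.*
2. *If $\mathrm{KL}(\nu|\rho_0)<\infty$, then $W_2^2(\nu,\nu N_sD_s)\le4s\,[\mathrm{KL}(\nu|\rho_0)-\mathrm{KL}(\nu N_s|\rho_0N_s)]$.*
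3. *The measure $\rho_0N_s$ is $\kappa/(1-\kappa s)$-semi-log-concave.*

*Proof.* Each $D_s(z,\cdot)$ is $\beta$-strongly log-concave with $\beta=1/s-\kappa\ge1/(2s)$. Replacing $z$ by $z'$ tilts it by $b=(z'-z)/s$, so (F2) gives the first claim.

For the second, write $\nu=\nu N_sD^\nu_s$. By joint convexity of $W_2^2$ and (F1),

$$
W_2^2(\nu,\nu N_sD_s)\le4s\int\mathrm{KL}\big(D^\nu_s(z,\cdot)\,|\,D_s(z,\cdot)\big)\,(\nu N_s)(dz).
$$

The chain rule for relative entropy identifies the integral with the stated difference.

For the third, (F3) gives

$$
\nabla^2\log(\rho_0N_s)(z)=s^{-2}\,\mathrm{Cov}\,D_s(z,\cdot)-s^{-1}I\preceq\frac{\kappa}{1-\kappa s}I.\qquad\blacksquare
$$

The couplings realizing part 1 form a nonempty compact set, with closed graph in $(z,z')$, so they can be chosen measurably. In particular, $D_s$ expands $W_2$ by a factor of at most $1/(1-\kappa s)$.

Discard classes of mass zero, and put $p_i=\mu_i(\mathbb R^d)$ and $\bar\mu_i=\mu_i/p_i$.

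**Lemma 13.** *Let $\kappa s_0\le1/4$ and $\theta\in(0,1)$. There is $s\in[\theta^{1/\theta}s_0,\,s_0]$ such that*

$$
\sum_ip_i\,W_2^2(\bar\mu_i,\bar\mu_iN_sD_s)\le24\,\theta Hs.\tag{6}
$$

*Proof.* Let $e_i(s)=\mathrm{KL}(\bar\mu_iN_s|\rho_0N_s)$ and $e(s)=\sum_ip_ie_i(s)$. These functions are nonnegative and nonincreasing. Writing $I(X;Y)$ for the mutual information under $\mu$,

$$
e(0)=\mathrm{KL}(\rho|\rho_0)+I(X;Y)\le H.
$$

Consider the scales $s_j=\theta^js_0$. Among the $\lceil1/\theta\rceil$ differences $e(s_{j+1})-e(s_j)$ with $0\le j<\lceil1/\theta\rceil$, one is at most $\theta H$. For this $j$ put $s=s_j$ and $s'=\theta s$.

By Lemma 12(2),

$$
W_2^2(\bar\mu_i,\bar\mu_iN_{s'}D_{s'})\le4s'e_i(0).
$$

Let $\rho_0'=\rho_0N_{s'}$. Bayes' formula gives $D_s=D^{\rho_0'}_{s-s'}D_{s'}$. By Lemma 12(3), $\rho_0'$ is $\frac43\kappa$-semi-log-concave, so Lemma 12(2) applies to it with variance $s-s'$. Since $D_{s'}$ expands $W_2$ by at most $4/3$,

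$$
W_2^2(\bar\mu_iN_{s'}D_{s'},\bar\mu_iN_sD_s)
\le\tfrac{16}9\,W_2^2\big(\bar\mu_iN_{s'},\ \bar\mu_iN_{s'}N_{s-s'}D^{\rho_0'}_{s-s'}\big)
\le8s\,[e_i(s')-e_i(s)].
$$

By the triangle inequality, the left side of (6) is at most $8s'H+16s\theta H=24\theta Hs$. $\blacksquare$

*Proof of Theorem 6.* Put

$$
\delta_1=\delta/3,\qquad\sqrt{s_0}=\frac{\delta_1\varepsilon}{2(L+\kappa\varepsilon^2)}.
$$

Then $\kappa s_0\le1/4$ and $24\theta H=\delta_1^3$. Take $s$ from Lemma 13 and let $w=\delta_1\sqrt s$. Our choices give

$$
\sigma^2\le s,\qquad2\kappa s\varepsilon\le w,\qquad2w\le\varepsilon,\qquad h(2w)\le\delta_1.\tag{7}
$$

Let $f$ be any classifier and put $g(z)=\int f(x)\,D_s(z,dx)$. We will prove

$$
S_{\sqrt s}(g)\le R(f)+\delta.\tag{8}
$$

This suffices, since $S_\sigma(g*\gamma_{\sqrt{s-\sigma^2}})\le S_{\sqrt s}(g)$ by Jensen's inequality.

**Step 1: Shortening an attack on $g$.** Let $(X,Y)\sim\mu$, and let $v=v(X,Y)$ be a Borel maximizer in (3) for $g$ at noise level $\sqrt s$. It exists because the objective is continuous and the ball is compact. Let $v'$ have the direction of $v$ and length $(|v|-2w)_+$. With $U$ independent, put

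$$
Z=X+\sqrt sU,\qquad Z'=Z+v'.
$$

Given all these variables, draw $(B,B')$ from the coupling of $D_s(Z,\cdot)$ and $D_s(Z',\cdot)$ in Lemma 12(1). By (7),

$$
|B-B'|\le(1+2\kappa s)|v'|\le|v'|+w.\tag{9}
$$

**Step 2: Constructing an attack on $f$.** Given $Y=i$, the law of $B$ is $\bar\mu_iN_sD_s$. Gluing on the optimal couplings in (6), we obtain $X^\circ$ with

$$
(X^\circ,Y)\sim\mu,\qquad\mathbb E|X^\circ-B|^2\le\delta_1^3s.
$$

The event $E=\{|X^\circ-B|\le w\}$ therefore has probability at least $1-\delta_1$. Define $\tilde X=B'$ on $E$, and $\tilde X=X^\circ$ otherwise. Then $(X^\circ,Y,\tilde X)$ is an attack, and by (9),

$$
|\tilde X-X^\circ|\le2w+|v'|=\max\{2w,|v|\}.
$$

Its cost is at most $h(|v|)+\delta_1$ by (7). Since $0\le\ell\le1$,

$$
R(f)\ge\mathbb E\,\ell(f(B'),Y)-\mathbb E\,h(|v|)-2\delta_1.\tag{10}
$$

**Step 3: Comparing the losses.** By Jensen's inequality, and then by (5) with $|v-v'|\le2w$,

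$$
\mathbb E\,\ell(f(B'),Y)\ge\mathbb E\,\ell(g(Z'),Y)\ge\mathbb E\,\ell\big(g(X+v+\sqrt sU),Y\big)-\delta_1.
$$

Substituting in (10) gives (8). $\blacksquare$

### 2.2 Proof of Theorem 7

For $v,u\in\mathbb R^d$, let $\Lambda_v(u)=\exp(\langle v,u\rangle-|v|^2/2)$. For bounded $F$,

$$
\mathbb EF(v+U)=\mathbb E[F(U)\Lambda_v(U)],\qquad\mathbb E\Lambda_v(U)^2=e^{|v|^2}.\tag{11}
$$

After smoothing, an attack thus acts only through a likelihood ratio. The next lemma evaluates this ratio for a near-optimal attack, at a cost that does not depend on $d$.

**Lemma 14.** *Let $r\ge1$, $\delta'\in(0,1)$ and $A=4e^{r^2}/\delta'$. Let $h_0$ be nondecreasing and $L$-Lipschitz on $[0,r]$. For Borel $F:\mathbb R^d\to[0,1]$, put*

$$
\Phi(v)=\mathbb EF(v+U)-h_0(|v|),\qquad\Phi^*=\max_{|v|\le r}\Phi(v).
$$

*There is $Q=Q(r,L,\delta')$ with the following property. The function $F$ and a seed of at most $Q$ Gaussian vectors determine a vector $\hat v$ with $|\hat v|\le r$, a number $\hat\Phi$, and a function $\hat\Lambda:\mathbb R^d\to[0,A]$ such that, for $U$ independent of the seed,*

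$$
\mathbb E[\Phi^*-\Phi(\hat v)]\le\delta',\qquad
\mathbb E|\hat\Phi-\Phi^*|\le\delta',\qquad
\mathbb E|\hat\Lambda(U)-\Lambda_{\hat v}(U)|\le\delta'.\tag{12}
$$

*The number $\hat\Phi$, and any one value $\hat\Lambda(u)$, can be computed with $Q$ evaluations of $F$ and $Qd$ operations.*

The vector $\hat v$ is used only in the analysis.

*Proof.* **Step 1: A bounded list of candidates.** Let $\Psi=F*\gamma_{1/\sqrt2}$ and $\Phi_0=F*\gamma_1$. Both are 1-Lipschitz by (5). For $W\sim\gamma_{1/\sqrt2}$, put $\Sigma=\mathbb E[\nabla\Psi(W)\nabla\Psi(W)^\top]$. We have

$$
\nabla\Phi_0(v)=\mathbb E\big[\nabla\Psi(W)\,e^{2\langle v,W\rangle-|v|^2}\big],
$$

and the exponential has second moment $e^{2|v|^2}$. By Cauchy–Schwarz,

$$
|\langle\nabla\Phi_0(v),\xi\rangle|\le e^{r^2}(\xi^\top\Sigma\xi)^{1/2}\qquad\text{for all }|v|\le r,\ \xi\in\mathbb R^d.\tag{13}
$$

Draw independent copies $W_1,\dots,W_k$ of $W$. Put $G_j=\nabla\Psi(W_j)$ and $\hat\Sigma=k^{-1}\sum_jG_jG_j^\top$. Since $|G_j|\le1$, we have $\mathbb E\|\Sigma-\hat\Sigma\|_F\le k^{-1/2}=:\lambda$.

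Let $v^*$ maximize $\Phi$ on the ball of radius $r$, and put $b^*=\hat\Sigma(\hat\Sigma+\lambda I)^{-1}v^*$. Then $|b^*|\le|v^*|$, and

$$
b^*=\sum_ja_j^*G_j\qquad\text{with}\qquad|a^*_j|\le\frac r{k\lambda}\le r.
$$

The vector $\xi=v^*-b^*=\lambda(\hat\Sigma+\lambda I)^{-1}v^*$ satisfies $|\xi|\le r$ and $\xi^\top\hat\Sigma\xi\le\lambda r^2$. Integrating (13) from $b^*$ to $v^*$ and using the monotonicity of $h_0$, we get

$$
\Phi^*-\Phi(b^*)\le re^{r^2}\big(\lambda+\|\Sigma-\hat\Sigma\|_F\big)^{1/2}.
$$

Let $\mathcal A=(k^{-2}\mathbb Z\cap[-r,r])^k$. For $a\in\mathcal A$, put $b_a=\sum_ja_jG_j$, and let $v_a$ be the projection of $b_a$ onto the ball of radius $r$. Some $v_a$ lies within $1/k$ of $b^*$, and $\Phi$ is $(1+L)$-Lipschitz on the ball. Hence

$$
\mathbb E\Big[\Phi^*-\max_{a\in\mathcal A}\Phi(v_a)\Big]\le\sqrt2\,re^{r^2}k^{-1/4}+\frac{1+L}k\le\frac{\delta'}4\tag{14}
$$

for a suitable $k=k(r,L,\delta')$, which we now fix.

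**Step 2: Inner products with a Gaussian vector.** Let $N\ge2$ and $t=N^{-1/6}$. Add independent standard Gaussian vectors $U_1,\dots,U_N$ to the seed. With $F_j(u)=F(W_j+u/\sqrt2)$, define

$$
\hat s_j(u)=\frac1{\sqrt2\,tN}\sum_{l=1}^N\Big[F_j\big(tu+\sqrt{1-t^2}\,U_l\big)-F_j\big(-tu+\sqrt{1-t^2}\,U_l\big)\Big].
$$

Condition on $W_j$, and let $F_j=\sum_nF_j^{(n)}$ be the decomposition of $F_j$ by Hermite degree in $L^2(\gamma_1)$. Its linear part is $F_j^{(1)}(u)=\langle G_j,u\rangle/\sqrt2$. By Mehler's formula, the mean of $\hat s_j(u)$ over the $U_l$ is

$$
\langle G_j,u\rangle+\sqrt2\sum_{n\ge3,\ n\text{ odd}}t^{n-1}F^{(n)}_j(u).
$$

The second term has $L^2(\gamma_1)$ norm at most $\sqrt2\,t^2$. For each $u$, the standard deviation of $\hat s_j(u)$ is at most $1/(t\sqrt{2N})$. Therefore

$$
\mathbb E|\hat s_j(U)-\langle G_j,U\rangle|\le3N^{-1/3}.\tag{15}
$$

**Step 3: Evaluating the candidates.** Write $o(1)$ for a quantity that is bounded in terms of $(r,L,\delta',N)$ alone, by a bound tending to $0$ as $N\to\infty$. Put $\hat s_a=\sum_ja_j\hat s_j$. By (15), $\mathbb E|\hat s_a(U)-\langle b_a,U\rangle|=o(1)$.

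Add further independent standard Gaussian vectors $U'_l,U''_l$, for $l\le N$, to the seed. Define

$$
\hat n_a=\sqrt{\pi/2}\ \frac1N\sum_l|\hat s_a(U_l')|.
$$

For fixed $b$ we have $\mathbb E|\langle b,U\rangle|=\sqrt{2/\pi}\,|b|$. Since $|b_a|\le kr$, it follows that $\mathbb E\big|\hat n_a-|b_a|\big|=o(1)$.

Let $q(n,s)=\min\{1,r/n\}\,s-\min\{n,r\}^2/2$, with $r/0=\infty$. Then $\log\Lambda_{v_a}(u)=q(|b_a|,\langle b_a,u\rangle)$, and

$$
|q(\hat n,\hat s)-q(n,s)|\le|\hat s-s|+(|s|/r+r)\,|\hat n-n|.
$$

Define $\hat\Lambda_a(u)=\min\{A,\exp q(\hat n_a,\hat s_a(u))\}$. The map $y\mapsto\min\{A,e^y\}$ is $A$-Lipschitz, and $U$ is independent of the seed. Hence

$$
\mathbb E\big|\hat\Lambda_a(U)-\min\{A,\Lambda_{v_a}(U)\}\big|=o(1).\tag{16}
$$

Finally, put

$$
\hat\Phi_a=\frac1N\sum_lF(U''_l)\hat\Lambda_a(U''_l)-h_0(\min\{\hat n_a,r\}),
$$

and let $\Phi^A(v)=\mathbb E[F(U)\min\{A,\Lambda_v(U)\}]-h_0(|v|)$. The summands lie in $[0,A]$, so (16) and the bound on $\hat n_a$ give

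$$
\mathbb E|\hat\Phi_a-\Phi^A(v_a)|=o(1).\tag{17}
$$

By (11), for every $|v|\le r$,

$$
0\le\Phi(v)-\Phi^A(v)\le\mathbb E(\Lambda_v(U)-A)_+\le e^{r^2}/A=\delta'/4.\tag{18}
$$

**Step 4: Selection.** Let $\hat a$ be the first maximizer of $\hat\Phi_a$ in a fixed ordering of $\mathcal A$. Put $(\hat v,\hat\Phi,\hat\Lambda)=(v_{\hat a},\hat\Phi_{\hat a},\hat\Lambda_{\hat a})$. The size of $\mathcal A$ depends only on $(r,L,\delta')$, so (16) and (17) remain $o(1)$ after summation over $a$. With (14) and (18), this bounds each quantity in (12) by $\delta'/2+o(1)$. Choose $N$ so that the last term is at most $\delta'/2$. The procedure evaluates $F$ at $O(kN^2)$ points and never uses the vectors $G_j$ themselves. $\blacksquare$

If $F$ depends measurably on a parameter, so do all the objects in this construction.

*Proof of Theorem 7.* Apply Lemma 14 with $h_0(t)=h(\sigma t)$ and $\delta'=\delta/(16L)$. Put

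$$
\zeta=\frac\delta{24AL},\qquad T=\big\lceil(16AL/\delta)^2\big\rceil,\qquad\tau=\frac1{AL\sqrt T}.
$$

**Step 1: The algorithm.** Draw, once and for all, independent seeds $\omega_1,\dots,\omega_T$ for Lemma 14 and $\omega'_1,\dots,\omega'_T$ for the denoiser. Let $g_1$ be constant. Given $g_t$ and a pair $(x,i)$, apply Lemma 14 with seed $\omega_t$ to

$$
F(u)=\ell\big(g_t(x+\sigma u),i\big).
$$

Call the resulting vector $v_t(x,i)$ and the resulting function $\hat\Lambda_t(x,i,\cdot)$. For $z\in\mathbb R^d$, let $(x,i)=\mathcal D(z,\omega_t')$ and define

$$
\xi_t(z)=\hat\Lambda_t\Big(x,i,\frac{z-x}\sigma\Big)\,\ell'(g_t(z),i),\qquad
g_{t+1}(z)=\Pi\big(g_t(z)-\tau\,\xi_t(z)\big),
$$

where $\Pi$ is the Euclidean projection onto $\Delta_{\mathcal Y}$. The output is $g=T^{-1}\sum_{t\le T}g_t$.

These functions are evaluated recursively, on demand. One value of $g_{t+1}$ requires one denoiser call and at most $Q+1$ values of $g_t$. One value of $g$ therefore requires at most $T(Q+2)^T$ calls, and the number of other operations is linear in $d$.

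**Step 2: One round.** Fix a deterministic Borel map $g^\circ:\mathbb R^d\to\Delta_{\mathcal Y}$. Let $(X,Y,U)$ be as in Definition 4 and independent of all seeds, with $Z=X+\sigma U$. Abbreviate $v_t=v_t(X,Y)$.

The function $g_t$ depends only on earlier seeds, so (12) applies conditionally on those seeds and on $(X,Y)$. Together with (11), it gives

$$
\mathbb E\,S_\sigma(g_t)\le\mathbb E\big[\Lambda_{v_t}(U)\,\ell(g_t(Z),Y)-h(\sigma|v_t|)\big]+\delta'.
$$

The perturbation $\sigma v_t$ is admissible in (3), so

$$
S_\sigma(g^\circ)\ge\mathbb E\big[\Lambda_{v_t}(U)\,\ell(g^\circ(Z),Y)-h(\sigma|v_t|)\big].
$$

Subtracting and using the convexity of $\ell$,

$$
\mathbb E\,S_\sigma(g_t)-S_\sigma(g^\circ)\le\delta'+\mathbb E\big[\Lambda_{v_t}(U)\,\langle\ell'(g_t(Z),Y),\,g_t(Z)-g^\circ(Z)\rangle\big].
$$

The inner product is at most $\sqrt2L$ in absolute value. By (12), replacing $\Lambda_{v_t}(U)$ with $\hat\Lambda_t(X,Y,(Z-X)/\sigma)$ changes the right side by at most $\sqrt2L\delta'$. Given $\omega_t$ and the earlier seeds, the new integrand is a function of $(X,Y,Z)$ bounded by $\sqrt2AL$ in absolute value. Replacing $(X,Y)$ with $\mathcal D(Z,\omega_t')$ changes its mean by at most $2\sqrt2AL\zeta$. Thus

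$$
\mathbb E\,S_\sigma(g_t)-S_\sigma(g^\circ)\le3L\delta'+3AL\zeta+\mathbb E\langle\xi_t(Z),g_t(Z)-g^\circ(Z)\rangle.\tag{19}
$$

This holds for whatever function $g_t$ the earlier rounds produced. Errors of the denoiser therefore do not compound through the recursion.

**Step 3: Summing over rounds.** Since $\Pi$ is nonexpansive and $|\xi_t|\le AL$, at every point $z$ we have

$$
\langle\xi_t,g_t-g^\circ\rangle\le\frac{|g_t-g^\circ|^2-|g_{t+1}-g^\circ|^2}{2\tau}+\frac{\tau A^2L^2}2.
$$

The sum over $t\le T$ is at most $2AL\sqrt T$. Average (19), use the convexity of $S_\sigma$, and take the infimum over $g^\circ$. This gives

$$
\mathbb E\,S_\sigma(g)-S^*_\sigma\le3L\delta'+3AL\zeta+\frac{2AL}{\sqrt T}\le\frac\delta2.\tag{20}
$$

**Step 4: Estimating the value.** Take $n=\lceil4/\delta^2\rceil$ independent samples $(X_j,Y_j)$ from $\mu$. For each, apply Lemma 14 with a fresh seed to $F(u)=\ell(g(X_j+\sigma u),Y_j)$. For this function, $\Phi^*=u^g_{Y_j}(X_j)\in[0,1]$. Let $\hat R$ be the average of the numbers $\hat\Phi$. Then

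$$
\mathbb E|\hat R-S_\sigma(g)|\le\delta'+\frac1{2\sqrt n}\le\frac\delta2.
$$

Since $S_\sigma(g)\ge S^*_\sigma$, inequality (20) gives $\mathbb E|\hat R-S_\sigma^*|\le\delta$. $\blacksquare$

### 2.3 Proofs of Section 1.2

*Proof of Corollary 10.* Let $v_0$ be the uniform distribution on $\mathcal Y$. Put $B_0=\max_i\ell(v_0,i)$ and $t=\delta/(2+2B_0)$, and define

$$
\ell_t(v,i)=\ell\big((1-t)v+tv_0,\,i\big).
$$

Convexity and nonnegativity give $\ell_t\le\ell+\delta/2$. Also, the $\ell_t$-risk of $f$ equals the $\ell$-risk of $(1-t)f+tv_0$. Hence

$$
R^*_\ell\le R^*_{\ell_t}\le R^*_\ell+\delta/2.
$$

The loss $\ell_t$ is smooth on $\Delta_{\mathcal Y}$ and takes values in $[0,B]$, for some $B\ge1$ depending only on $(\delta,K,\alpha)$. For the quadratic cost, a move longer than $\varepsilon\sqrt B$ costs more than $B$ and is worse than not moving, so such moves can be forbidden without changing any risk. Thus $\ell_t/B$ and $c/B$ satisfy Assumptions 1 and 2, with radius $\varepsilon$ or $\varepsilon\sqrt B$. Apply Theorem 5 to them with accuracy $\delta/(2B)$, and return $B\hat R$ and $(1-t)g+tv_0$. $\blacksquare$

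*Proof of Theorem 11(1).* Put $\delta_1=\delta/6$. By Theorem 6 with $\kappa=M=0$, there is $\sigma=\varepsilon/r$, with $r=r(\delta,K,L)\ge1$, such that $S^*_\sigma\le R^*+\delta_1$. Write $\mu_i=\eta_i\gamma_1$. All norms below are in $L^2(\gamma_1)$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies the Hermite component of degree $j$ by $e^{-tj}$. Since $(1-e^{-tj})^2\le tj$, we have $\|u-P_tu\|\le\sqrt t\,\|\nabla u\|$. By (5), every $u_i^g$ is $(1/\sigma)$-Lipschitz. As $P_t$ is self-adjoint and $\sum_i\|\eta_i\|\le\sqrt K$, the choice $t=\delta_1^2\sigma^2/K$ gives

$$
\Big|\sum_i\int u_i^g\,(\eta_i-P_t\eta_i)\,d\gamma_1\Big|\le\delta_1\qquad\text{for every }g.\tag{21}
$$

Let $m=\lceil t^{-1}\log(K/\delta_1)\rceil$, and take $n=\lceil2K(d+1)^m/\delta_1^2\rceil$ samples. For each orthonormal Hermite polynomial $\mathsf H_\beta$ with $|\beta|\le m$, let $\hat\eta_{i,\beta}$ be the empirical mean of $\mathbf 1_{\{Y=i\}}\mathsf H_\beta(X)$. This is an unbiased estimate of the corresponding coefficient of $\eta_i$, and the variances sum over $i$ to at most $1/n$. Let $\hat\eta(x)$ be the projection onto $\Delta_{\mathcal Y}$ of

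$$
\Big(\sum_{|\beta|\le m}e^{-t|\beta|}\,\hat\eta_{i,\beta}\,\mathsf H_\beta(x)\Big)_{i\in\mathcal Y}.
$$

Because $P_t\eta$ takes values in $\Delta_{\mathcal Y}$, the projection does not increase the error. So

$$
\mathbb E\|\hat\eta-P_t\eta\|^2\le e^{-2tm}+\frac{(d+1)^m}n\le\frac{\delta_1^2}K.
$$

Let $\hat S_\sigma$ be the smoothed risk of the distribution $\hat\mu_i=\hat\eta_i\gamma_1$. Since $0\le u_i^g\le1$, the last bound and (21) show that $|\hat S_\sigma(g)-S_\sigma(g)|$ is bounded, uniformly in $g$, by a random variable of mean at most $2\delta_1$.

We can sample from $\hat\mu$, and it has an exact denoiser: draw $x$ from the Gaussian with mean $z/(1+\sigma^2)$ and covariance $\sigma^2I/(1+\sigma^2)$, and then draw a label from $\hat\eta(x)$. Apply Theorem 7 to $\hat\mu$ with accuracy $\delta_1$. We obtain

$$
\mathbb E\,S_\sigma(g)\le S^*_\sigma+5\delta_1\le R^*+\delta,\qquad\mathbb E|\hat R-R^*|\le4\delta_1.
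$$

With (4), this gives (2). The bounds on samples and operations follow from $m\le C(\delta,K,L)/\varepsilon^2$. $\blacksquare$

## 3 Applications

Theorem 5 converts accuracy into optimal robustness when the score of the features is known. Let $\eta(x)\in\Delta_{\mathcal Y}$ be the conditional law of $Y$ given $X=x$.

**Corollary 15.** *Let Assumptions 1 and 2 hold, and let $\rho=e^{-V}dx$ with $\nabla V$ $\kappa$-Lipschitz. There are $C<\infty$ and $\zeta>0$, depending only on $(\delta,K,L,\kappa\varepsilon^2)$, with the following property. Suppose we can sample from $\mu$, evaluate $\nabla V$, and evaluate a classifier $\hat\eta$ with*

$$
\mathbb E\|\hat\eta(X)-\eta(X)\|_1\le\zeta.
$$

*Then (2) can be achieved. Computing $\hat R$, or one value of $g$, takes $C$ evaluations of $\hat\eta$ and $Cd^{O(1)}$ operations and evaluations of $\nabla V$, with an absolute constant in the exponent.*

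*Proof.* Take $\sigma$ and $\zeta$ from Theorem 5 with $M=0$. Its construction ensures $\kappa\sigma^2\le1/4$. Given $Z=z$, the variable $(X-z)/\sigma$ has potential

$$
V_z(y)=V(z+\sigma y)+|y|^2/2,
$$

which is $\frac34$-strongly convex and has a $\frac54$-Lipschitz gradient. For such a potential, Langevin Monte Carlo reaches total variation error $\zeta/6$ in $\mathrm{poly}(d,1/\zeta)$ steps, when started from a Gaussian of covariance $\frac45I$ centered at the minimizer [10]. An error of at most $\zeta/6$ in the center adds at most $\zeta/6$ to this.

Integration by parts gives $\mathbb E|\nabla V(X)|^2\le\kappa d$. Hence

$$
\mathbb E|\nabla V_Z(0)|^2=\sigma^2\,\mathbb E|\nabla V(Z)|^2\le2\sigma^2(\kappa d+\kappa^2\sigma^2d)\le d.
$$

By Markov's inequality, $O(\log(d/\zeta))$ steps of gradient descent from $0$ locate the minimizer to the required accuracy, except on an event of probability $\zeta/6$.

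We can thus sample the feature posterior with average error at most $\zeta/2$. Drawing the label from $\hat\eta$ adds at most $\zeta/2$. This is a $\zeta$-accurate denoiser, and Theorem 5 applies. $\blacksquare$

No robustness is asked of $\hat\eta$: it may have an adversarial example next to every data point. At any fixed accuracy, computational separations between accurate and robust classification, such as those of [4, 12], therefore cannot occur for Euclidean attacks when the score is efficiently computable and $O(\varepsilon^{-2})$-Lipschitz.

## 4 Conclusions

For regular feature distributions and arbitrary labels, the learner-agnostic problem of [16] has no curse of dimensionality. Its value and a near-optimal classifier are determined by a bounded number of denoising operations. For Gaussian features, they can also be obtained from $d^{O(1/\varepsilon^2)}$ samples, and this exponent is optimal up to a constant factor at fixed accuracy.

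Three questions remain open. The first is the true dependence on $\delta$, for which our bounds are surely wasteful. The second is the case of non-Euclidean perturbations, notably $\ell_\infty$, where the contraction in Lemma 12(1) is unavailable in general. The third is whether polynomially many samples suffice for an unknown isotropic log-concave feature distribution.

## Appendix A. Proof of Theorem 11(2)

We compare two models with standard Gaussian features. In the null model the labels are independent fair coins, so $R^*=1/2$. In the alternative model, we draw a tensor $G$ of order $k$ with independent standard Gaussian entries, and label $x$ by the sign of

$$
p(x)=\langle G,\bar x^{\otimes k}\rangle,\qquad\bar x=x/|x|.
$$

The process $p$ is centered Gaussian, with covariance $\langle\bar x,\bar x'\rangle^k$.

**The alternative has small risk.** The probability that $p(x)$ and $p(x')$ have different signs is $\pi^{-1}$ times the angle between $\bar x^{\otimes k}$ and $\bar x'^{\otimes k}$. It is therefore at most

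$$
\tfrac12\big|\bar x^{\otimes k}-\bar x'^{\otimes k}\big|\le\tfrac12\sqrt k\,|\bar x-\bar x'|\le\sqrt k\,\frac{|x-x'|}{|x|}.
$$

Let $f$ be the labeling function convolved with $\gamma_{100\varepsilon}$. For $d\ge4$ we have $\mathbb E[|U|/|X|]\le\sqrt{d/(d-2)}\le2$. The clean risk of $f$, averaged over $G$, is thus at most $200\varepsilon\sqrt k\le0.01$. By (5), an attack adds at most $0.01$. Hence $\mathbb E_GR^*\le0.02$.

**The models are hard to distinguish.** Condition on features $X_1,\dots,X_{n+1}$. In the alternative, the labels are the signs of a centered Gaussian vector with covariance $\Sigma_{jl}=\langle\bar X_j,\bar X_l\rangle^k$. In the null model, the covariance is $I$.

If $\|\Sigma-I\|_F\le1/2$, the relative entropy of the first Gaussian with respect to the second is at most $\frac12\|\Sigma-I\|_F^2$. By Pinsker's inequality in this case, and trivially otherwise, their total variation distance is at most $2\|\Sigma-I\|_F$. Moreover,

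$$
\mathbb E\langle\bar X_1,\bar X_2\rangle^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\Big(\frac{2k}d\Big)^k.
$$

The laws of $n+1$ labeled samples under the two models are therefore within total variation distance $2(n+1)(2k/d)^{k/2}$.

**Conclusion.** For an estimator, consider the statistic $\hat R$ clipped to $[0,1]$. For a learner, consider the clean loss of $\hat f$ on sample $n+1$. Either statistic lies in $[0,1]$, has mean at least $0.49$ in the null model, and has mean at most $0.03$ in the alternative. Hence

$$
0.46\le2(n+1)(2k/d)^{k/2},
$$

which proves the claim. $\blacksquare$
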